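# Global Policy Optimization in Dynamic Bayesian Network Models of Rapidly Monitored Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Control policies for biomanufacturing can be protected against model risk by maximizing their average reward over a posterior distribution of process models. This objective is non-convex, and gradient methods can stop far from its maximum. We show that it can be maximized globally when the process is monitored on a fast time scale. The model allows nonlinear kinetics, an arbitrary posterior, and time-varying linear feedback from $k$ measurements to $m\le k$ actuators. For fixed regularity constants, we compute an $\epsilon$-optimal policy in time $e^{O(\Lambda)}$ times a polynomial, where
$$\Lambda=\min\left\{\frac{\sqrt{mk}}{\epsilon},\ \frac{m}{\epsilon^2}\right\}.$$
The exponent does not depend on the state dimension, the number of stages, or the number of uncertain parameters. Each trial of the algorithm runs a forward and a backward pass with white-noise gains and then solves one convex program. Under the Gap Exponential Time Hypothesis, the exponent has the optimal order jointly in $m$, $k$ and $\epsilon$, even for linear dynamics and rewards.

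## 1 Introduction

Biomanufacturing processes are often designed from a handful of experimental batches, so many different kinetic models remain plausible when a control policy must be chosen. Zheng et al. (2021) describe this uncertainty by a posterior distribution over dynamic Bayesian networks (DBNs). They seek the nonstationary linear policy with the largest posterior mean reward. Their algorithm, DBN-RL, is a projected stochastic gradient method with a local convergence analysis.

This leaves open whether the policy they define can actually be computed. One policy must serve all models at once, so the usual Bellman recursion does not apply. Searching the parameter space takes time exponential in the number $H$ of stages, and so can random restarts of gradient ascent (Proposition 1). With online sensors, $H$ is large.

Zheng et al. justify their linear model by noting that sensors sample much faster than the bioprocess evolves. We show that this same property makes global optimization possible, even if the kinetics are not linearized.

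The idea is as follows. Suppose that we were given the optimal gains, corrupted by white noise of intensity $\sigma$. The individual gains would be unrecognizable, but the process integrates its inputs, so a simulation would stay within $O(\sigma)$ of the optimal trajectories. A convex program would then recover a good policy. Such a hint is not needed, because *pure* white noise does equally well with probability $e^{-O(1/\sigma^2)}$, regardless of the number of policy parameters.

The paper has three contributions. 1) We give an approximation scheme for the global optimum whose exponent is $\Lambda$ (Theorem 2). It requires no bound on the spread of the posterior and no regularity of the coefficients in time. 2) We extend its first-order version to risk measures and convex control costs (Corollary 1). 3) We prove a matching conditional lower bound (Theorem 3). In particular, for a rapidly monitored linear DBN with a fixed number of attributes, the complexity of the problem of Zheng et al. is $2^{\Theta(1/\epsilon)}$ up to polynomial factors.

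## 2 Literature Review

Later work on policy-augmented Bayesian networks has developed their sensitivity analysis (Zhao et al. 2024). Global guarantees for policy gradient methods are known for a single model with suitable structure (Fazel et al. 2018, Bhandari and Russo 2024). For an average over models, the closest results are those of Fujinami et al. (2025) and Nguyen-Le and Matni (2026). They prove global convergence for the infinite-horizon linear-quadratic regulator when the set of models has very small diameter. Our horizon is finite, and we need neither linear dynamics nor similar models.

For nonlinear systems with a small time step, Pfrommer et al. (2023) obtain approximately stationary policies. Related feedback and switching problems are NP-hard (Minasyan et al. 2021, Wu and He 2020). We know of no earlier approximation scheme for our problem that is polynomial in both the state dimension and the number of stages.

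Several of our tools have precedents. Guessing a few quantities and then solving a convex program is the strategy of Arora et al. (1999) for dense combinatorial problems. Zhang et al. (2015) train neural networks by fitting random targets, with an exponent that itself grows exponentially in the depth; depth corresponds to $H$ here. White-noise inputs underlie the support theorem (Stroock and Varadhan 1972) and path integral control (Kappen 2005), and Elamvazhuthi (2026) discusses their use for exploring reachable sets. The link between Gaussian shifts and metric entropy is classical (Kuelbs and Li 1993). Marion (2023) gives depth-independent sample bounds for parameterized ODEs whose parameters are Lipschitz in time.

Our second-order surrogate uses an adjoint expansion in the tradition of Jacobson and Mayne (1970), taken around paths that no feasible policy generates. Its spectrum is controlled by a finite-dimensional form of Matsaev's theorem on triangular truncation (see Gohberg and Krein 1970). Searching only the few non-concave directions of a quadratic goes back to Vavasis (1992).

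## 3 Modeling Process Dynamics, Rewards, and Policies

Section 3.1 defines the problem, Section 3.2 formalizes fast monitoring, and Section 3.3 shows why local search is insufficient.

### 3.1 DBN with Nonlinear Kinetics and Linear Policies

A batch has unit duration and $H$ stages of length $\Delta=1/H$. A *scenario* $\omega$ consists of model parameters drawn from the posterior, the initial state $s_1$, the residuals $e_2,\dots,e_{H+1}$, and any sensor errors. These may be dependent and non-Gaussian. Given $\omega$, the state $s_t\in\mathbb R^n$ and action $a_t\in\mathbb R^m$ satisfy
$$s_{t+1}=s_t+\Delta\left[f_t(s_t)+G_t(s_t)a_t\right]+e_{t+1},\qquad a_t=\vartheta_t^\top\phi_t(s_t),\qquad t=1,\dots,H. \tag{1}$$
Here $\phi_t(s)\in\mathbb R^k$ is the vector of measurements and $\vartheta_t\in\mathbb R^{k\times m}$ is the gain. We assume $k\ge m$, adding zero measurements if necessary. A nominal action can be absorbed into $f_t$, or optimized through a constant measurement. The functions $f_t,G_t,\phi_t$ are continuously differentiable in $s$, and may depend on $t$ and (measurably) on $\omega$ in any way.

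Gains are treated as vectors with the Euclidean norm. Linear maps carry the operator norm unless the Frobenius norm $\|\cdot\|_F$ is indicated. A policy is $\theta=(\vartheta_1,\dots,\vartheta_H)$. The feasible region $\mathbb C$ is any nonempty closed convex subset of
$$\mathbb B=\{\theta:\|\vartheta_t\|\le1\text{ for all }t\}.$$
It can impose box constraints, a sparsity pattern, or stationarity.

Let $s^\theta$ be the trajectory under $\theta$, and let $r$ be a terminal reward, which may also depend on $\omega$. We wish to solve
$$\max_{\theta\in\mathbb C}\ \mathcal J(\theta),\qquad \mathcal J(\theta)=\mathbb E\,J(\theta;\omega),\qquad J(\theta;\omega)=r(s^\theta_{H+1}). \tag{2}$$
Running rewards that are affine in the action are included by accumulating them in an extra state coordinate.

### 3.2 Fast Monitoring

Let $K_t(s)$ be the linear map $\vartheta\mapsto G_t(s)\vartheta^\top\phi_t(s)$, which has rank at most $m$. The closed-loop drift is $F_t(s,\vartheta)=f_t(s)+K_t(s)\vartheta$, and $D_sF_t$ is its Jacobian in $s$.

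**Assumption 1 (Fast monitoring).** There are constants $L,\Gamma\ge1$ such that:

1. In every scenario, $r$ and all $F_t(\cdot,\vartheta)$ with $\|\vartheta\|\le1$ are $L$-Lipschitz.
2. In every scenario, for all $\theta\in\mathbb B$, $i\le t$ and points $x_i,\dots,x_t$,
$$\left\|\big(I+\Delta D_sF_t(x_t,\vartheta_t)\big)\cdots\big(I+\Delta D_sF_i(x_i,\vartheta_i)\big)\right\|\le\Gamma .$$
3. Along the trajectory $s^0$ of the zero policy, the reward is integrable, and $Z^2=\Delta\sum_t\|K_t(s_t^0)\|^2$ satisfies $\mathbb EZ^2\le L^2$.

Item 2 follows from item 1 with $\Gamma=e^L$. We list it separately because $\Gamma$ can be much smaller for stable processes.

**Assumption 2 (Smoothness).** In every scenario, $\nabla r$ and all $D_sF_t(\cdot,\vartheta)$ with $\|\vartheta\|\le1$ are $L$-Lipschitz.

Throughout, $A=2\Gamma L$, and $C$ denotes a quantity bounded by a fixed polynomial in $A$.

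The linear Gaussian DBN of Zheng et al. is the case where $f_t$, $r$ are affine, $G_t$ is constant in $s$, and $\phi_t(s)=s-\mu_t^s$. Their derivation from kinetic models gives coefficients $\beta^s_t=I+O(\Delta)$ and $\beta^a_t=O(\Delta)$. Both assumptions hold if their set of valid models enforces this scaling, the running reward coefficients are $O(\Delta)$, and the nominal states have bounded second moments. In that case $\Gamma$ is a bound on their pathway products $\mathbf R_{i,t}$.

### 3.3 Limits of Local Search

In the linear DBN, $\mathcal J$ is affine in each coordinate of $\theta$ and hence harmonic. It has no interior maximum unless it is constant, so we cannot adopt the interior-optimum assumption of Zheng et al. Moreover, uniformly random initial policies average out over time, so they all behave alike.

**Proposition 1.** There are linear DBNs with $n=m=k=1$, four possible scenarios, $\mathbb C=[-1,1]^H$, and $L,\Gamma$ independent of $H$, for which the following holds when $H$ is large. Start projected gradient ascent uniformly at random, with exact gradients and stepsizes at most one. With probability at least $1-e^{-H/25}$, every iterate is more than $1/2$ below the optimal value.

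All proofs are given in the Appendix.

## 4 Policy Optimization with White-Noise Passes

Section 4.1 approximates the objective using one forward and one backward pass, and Section 4.2 turns this approximation into an algorithm. Fix $B$ scenarios. We write $\widehat{\mathbb E}$ for the average over them, and $\widehat{\mathcal J}(\theta)=\widehat{\mathbb E}J(\theta;\omega)$.

### 4.1 Forward and Backward Passes

Let $y=(y_t)$ and $y'=(y_t')$ be arbitrary gain sequences, not necessarily in $\mathbb B$. The same sequences are used in all scenarios. In each scenario, compute
$$\hat s_1=s_1,\qquad \hat s_{t+1}=\hat s_t+\Delta F_t(\hat s_t,y_t)+e_{t+1}, \tag{3}$$
$$\hat p_{H+1}=\nabla r(\hat s_{H+1}),\qquad \hat p_t=\big(I+\Delta D_sF_t(\hat s_t,y'_t)\big)^\top\hat p_{t+1}. \tag{4}$$
Let $W_t$ be the linear map that sends $\vartheta$ to the gradient of $s\mapsto\langle\hat p_{t+1},K_t(s)\vartheta\rangle$ at $\hat s_t$. If a candidate $\theta$ is substituted for $y$ and $y'$, the two recursions have defects
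$$u_t=\Delta K_t(\hat s_t)(\vartheta_t-y_t),\qquad v_t=\Delta W_t(\vartheta_t-y'_t).$$
For $1\le t\le H+1$, let $U_t=\sum_{i<t}u_i$ and $V_t=\sum_{i\ge t}v_i$. Define
$$\bar U(\theta)=\max_t\|U_t\|,\quad \bar V(\theta)=\max_t\|V_t\|,\quad \bar P=\max_t\|\hat p_t\|,\quad \hat Z^2=\Delta\sum_t\|K_t(\hat s_t)\|^2 .$$
The first two quantities are convex in $\theta$, and the last two do not depend on $\theta$. With $\kappa=\sqrt{k/m}$, set
$$Q(\theta)=\widehat{\mathbb E}\Big[r(\hat s_{H+1})+\sum_t\langle\hat p_{t+1},u_t\rangle+\sum_t\langle v_t,U_t\rangle\Big],$$
$$\mathcal R(\theta)=A^3\,\widehat{\mathbb E}\big[(\kappa+\bar P)\bar U(\theta)^2+\kappa^{-1}\bar V(\theta)^2\big].$$

**Lemma 1.** Let Assumption 1 hold, and let $\theta\in\mathbb B$.

(a) In each scenario, $\max_t\|s_t^\theta-\hat s_t\|\le A\bar U(\theta)$.

(b) Under Assumption 2, $|\widehat{\mathcal J}(\theta)-Q(\theta)|\le\mathcal R(\theta)$.

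Only the *cumulative* defects enter these bounds, so they remain useful when $\theta$ is far from $y$ and $y'$.

The quadratic $Q$ need not be concave, but it has few strongly convex directions. Use the coordinates $x=\sqrt\Delta\,\theta$, so that $\|x\|\le1$ on $\mathbb B$. Write the quadratic part of $Q$ as $x^\top Mx$, where $M$ is symmetric with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

**Lemma 2.** For every $j$, we have $\lambda_j\le20\tau/j$, where $\tau=L\big(2mk\,\widehat{\mathbb E}\hat Z^2\ \widehat{\mathbb E}\bar P^2\big)^{1/2}$.

### 4.2 Policy Optimization Algorithm

Let $M_+$ be obtained from $M$ by setting its negative eigenvalues to zero. Each trial builds a random concave lower bound $S$ on $\widehat{\mathcal J}$ and maximizes it.

> **Algorithm 1: One trial at accuracy $\delta\in(0,1]$.**
>
> Use the second-order version if Assumption 2 holds and $k\le m/\delta^2$. Otherwise use the first-order version.
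>
> *First-order version.*
> 1. Set $\sigma=\delta/(16A^5\sqrt m)$. Draw the entries of $y$ independently from $\mathcal N(0,\sigma^2H)$, and run (3).
> 2. Set $S(\theta)=\widehat{\mathbb E}\,r(\hat s_{H+1})-LA\big(\widehat{\mathbb E}\,\bar U(\theta)^2\big)^{1/2}$.
>
> *Second-order version.*
> 1. Set $\sigma^2=\delta/(4800A^{10}\sqrt{mk})$. Draw the entries of $y$ and $y'$ independently from $\mathcal N(0,\sigma^2H)$, and run (3)–(4).
> 2. Set $q=\lceil3000A^5\sqrt{mk}/\delta\rceil$. Draw $\zeta$ uniformly from the ball of radius $2$ in the span of the top $\min\{q,mkH\}$ eigenvectors of $M$.
> 3. Set $S(\theta)=Q(\theta)-\mathcal R(\theta)-(x-\zeta)^\top M_+(x-\zeta)$.
>
> *Output.* A point of $\mathbb C$ that maximizes $S$ to within $\delta$.

The full algorithm samples $B$ scenarios once and runs independent trials with $\delta=\epsilon/4$. It returns the output with the largest value of $\widehat{\mathcal J}$.

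## 5 Complexity Analysis

Section 5.1 establishes global optimality, and Section 5.2 shows that the exponent cannot be improved. We write
$$\Lambda(\epsilon)=\min\{\sqrt{mk}/\epsilon,\ m/\epsilon^2\}.$$

### 5.1 Global Optimality

For $\theta\in\mathbb B$, let $\mathsf P_\theta$ be the law under which $y$ and $y'$ are independent $\mathcal N(\theta,\sigma^2HI)$ vectors, and let $\mathsf E_\theta$ be its expectation. The scenarios remain fixed. The algorithm samples from $\mathsf P_0$, while $\mathsf P_\theta$ describes a noisy hint about $\theta$.

**Lemma 3.** Let Assumption 1 hold, and let $\theta\in\mathbb B$.

(a) If $16A^4m\sigma^2\le1$, then in each scenario
$$\mathsf E_\theta\hat Z^2\le4A^4Z^2,\qquad \mathsf E_\theta\bar U(\theta)^2\le16A^4m\sigma^2Z^2 .$$

(b) If Assumption 2 holds and $16A^4k\sigma^2\le1$, then in each scenario
$$\mathsf E_\theta[\bar P^2\mid y]\le4A^2,\qquad \mathsf E_\theta[\bar V(\theta)^2\mid y]\le8A^4k\sigma^2 .$$

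(c) Every event $\mathcal E$ satisfies $\mathsf P_0(\mathcal E)\ge e^{-2/\sigma^2}\mathsf P_\theta(\mathcal E)^2$.

The forward defect has order $\sigma\sqrt m$ and the backward defect has order $\sigma\sqrt k$. Their product is the source of the factor $\sqrt{mk}$.

**Theorem 1 (One trial).** Let Assumptions 1–2 hold, and fix scenarios with $\widehat{\mathbb E}Z^2\le4A^2$. The function $S$ in Algorithm 1 is always concave and satisfies $S\le\widehat{\mathcal J}$ on $\mathbb C$. With probability at least $e^{-C\Lambda(\delta)}$,
$$\max_{\mathbb C}S\ \ge\ \max_{\mathbb C}\widehat{\mathcal J}-\delta,$$
and the Lipschitz constant of $S$ in $x$ on $\{\|x\|\le2\}$ is bounded by a fixed polynomial in $A,B,k$. Without Assumption 2, the same holds with $m/\delta^2$ in place of $\Lambda(\delta)$.

Lemma 3 also shows that the number of scenarios need not grow with $n$, $k$ or $H$.

**Proposition 2.** Let Assumption 1 hold, and put $g_\theta(\omega)=J(\theta;\omega)-J(0;\omega)$. For $B$ independent scenarios,
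$$\mathbb E\sup_{\theta\in\mathbb B}\big|\widehat{\mathbb E}g_\theta-\mathbb Eg_\theta\big|\le C\sqrt{m/B}\,\log(eB).$$

Running time is measured in real arithmetic, with eigendecomposition counted as a polynomial-time operation. We assume access to random draws, to evaluations of $f_t,G_t,\phi_t,r$ and their first derivatives, and to Euclidean projection onto $\mathbb C$.

**Theorem 2 (Global policy optimization).** Let Assumptions 1–2 hold, and let $\epsilon\in(0,1]$. Use $B=\lceil Cm\epsilon^{-2}\log^2(2m/\epsilon)\rceil$ scenarios and $\lceil e^{C\Lambda(\epsilon)}\rceil$ trials. With probability at least $3/4$, the algorithm returns $\hat\theta\in\mathbb C$ with
$$\mathcal J(\hat\theta)\ \ge\ \max_{\theta\in\mathbb C}\mathcal J(\theta)-\epsilon .$$
Its running time is
$$\exp\left(C\min\left\{\frac{\sqrt{mk}}\epsilon,\frac m{\epsilon^2}\right\}\right)\cdot\mathrm{poly}(n,k,H).$$
Without Assumption 2, the same holds with $m/\epsilon^2$ in place of $\Lambda(\epsilon)$.

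The first-order version controls whole trajectories, so it also handles other objectives.

**Corollary 1.** Let Assumption 1 hold, and fix scenarios with $\widehat{\mathbb E}Z^2\le4A^2$. Let $\Phi(s,\theta)$ be a function of the $B$ trajectories and the policy. Suppose it is continuous and concave in $\theta\in\mathbb C$, and $L$-Lipschitz in $s$ for the norm $(\widehat{\mathbb E}\max_t\|s_t\|^2)^{1/2}$. For $\delta\in(0,1]$, one forward pass and one concave maximization give a $\delta$-optimal policy for $\Phi(s^\theta,\theta)$ with probability at least $e^{-Cm/\delta^2}$.

With $L$ enlarged as needed, this covers conditional value-at-risk across models and Lipschitz penalties for violating quality specifications. It also covers quadratic state and action costs when feasible trajectories are bounded, by projecting the states in $\Phi$ onto a ball that contains them.

### 5.2 Optimality of the Exponent

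We use the randomized Gap Exponential Time Hypothesis (Gap-ETH; Dinur 2016, Manurangsi and Raghavendra 2017). It concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that time $2^{\Omega(N)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

By the linear-size reductions of Papadimitriou and Yannakakis (1991), Gap-ETH implies that for some constants $\nu\in\mathbb N$ and $\gamma_0\in(0,1)$, no randomized algorithm solves the following problem in time $2^{o(N)}$ with probability $2/3$.

> **Gap-Cut.** Given a graph with $N$ vertices and maximum degree at most $\nu$, find a cut whose size is within $\gamma_0N$ of the maximum.

**Theorem 3 (Lower bound).** Let $c=(\gamma_0/(8\nu))^2$, $1\le m\le k$ and $0<\epsilon\le c$. Every Gap-Cut instance with $N\le c\Lambda(\epsilon)$ reduces, in time $\mathrm{poly}(N,k)$, to finding an $\epsilon$-optimal policy for (2). The instance of (2) has linear dynamics, a linear reward, a box $\mathbb C$, $L=1$ and $\Gamma=e$. Moreover:

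(a) The model can be taken to be known and deterministic, with each measurement a coordinate of the state or zero.

(b) If $m=k=1$, one can instead take $n=1$ and a random model.

Consequently, under Gap-ETH, no randomized algorithm solves (2) to accuracy $\epsilon$ in time $2^{o(\Lambda(\epsilon))}\mathrm{poly}(n,k,H)$.

The reduction is available at every such triple $(m,k,\epsilon)$, so each regime of Theorem 2 is tight. For example, the optimal exponent has order $1/\epsilon$ for fixed $m,k$, order $1/\epsilon^2$ for $m=1$ and $k=\lceil\epsilon^{-2}\rceil$, and order $m$ for $m=k$ and fixed small $\epsilon$. Part (b) shows that, with model risk, the exponent $1/\epsilon$ is needed even for a scalar process.

## 6 Conclusion

Fast monitoring makes the posterior-averaged policy optimization problem globally solvable, to any fixed accuracy, in time polynomial in the state dimension and the number of stages. Under Gap-ETH, the remaining exponential cost has exponent of order exactly $\min\{\sqrt{mk}/\epsilon,\,m/\epsilon^2\}$.

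These are worst-case results for additive error within the given policy class. The constants are large and have not been optimized, and we make no empirical claims. A natural practical use is to initialize DBN-RL with the outputs of Algorithm 1. The guarantee is preserved as long as the policy with the best sample average is retained.

## Appendix A: Proofs

We repeatedly use $1+\Gamma L\le A$ and $1\le L\le A/2$. Since $K_t(s)\vartheta=\frac12[F_t(s,\vartheta)-F_t(s,-\vartheta)]$, Assumption 1 gives
$$\|K_t(s)-K_t(s')\|\le L\|s-s'\|,\qquad \|W_t\|\le L\bar P. \tag{5}$$
By the product rule, with all functions evaluated at $\hat s_t$,
$$W_t\vartheta=(D_s\phi_t)^\top\vartheta\,G_t^\top\hat p_{t+1}+\big(D_s(G_t^\top\hat p_{t+1})\big)^\top\vartheta^\top\phi_t .$$
The two terms lie in fixed subspaces of dimensions at most $k$ and $m$. Thus $W_t$ has rank at most $2k$, and
$$\Delta\sum_t\|K_t(\hat s_t)\|_F^2\le m\hat Z^2,\qquad \Delta\sum_t\|W_t\|_F^2\le2kL^2\bar P^2. \tag{6}$$

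### A.1 Proof of Proposition 1

Let $s_{t+1}=(1+\Delta g\vartheta_t)s_t$ and $r(s)=s$, with $(g,s_1)$ uniform on $\{(2,2),(-2,-2),(1,-5),(-1,5)\}$. Put $\bar\vartheta=\Delta\sum_t\vartheta_t$. Uniformly on $\mathbb C$, the product $\prod_t(1+\Delta g\vartheta_t)$ equals $e^{g\bar\vartheta}+O(\Delta)$, and the same is true if one factor is omitted. Therefore
$$\mathcal J(\theta)=h(\bar\vartheta)+O(\Delta),\qquad H\frac{\partial\mathcal J}{\partial\vartheta_t}=h'(\bar\vartheta)+O(\Delta),\qquad h(u)=\sinh2u-\tfrac52\sinh u .$$
From $h'(u)=4\cosh^2u-\frac52\cosh u-2$, one finds $h'<-0.2$ on $[0,0.3]$ and $h<0.14$ on $[-1,0.3]$. Also $h(1)>0.68$.

Let $H$ be large. When $\bar\vartheta\in[0,0.3]$, a projected gradient step increases no coordinate. Every step changes $\bar\vartheta$ by $O(\Delta)$. Hence the iterates never leave $\{\bar\vartheta\le0.3\}$, where the optimality gap exceeds $1/2$. By Hoeffding's inequality, the initial point lies outside this set with probability at most $e^{-0.045H}$. ∎

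### A.2 Proof of Lemma 1

Fix a scenario. Put $d_t=s_t^\theta-\hat s_t$ and $h_t=F_t(s_t^\theta,\vartheta_t)-F_t(\hat s_t,\vartheta_t)$. Then $d_1=0$ and
$$d_{t+1}=d_t+u_t+\Delta h_t,\qquad d_t=U_t+\Delta\sum_{i<t}h_i. \tag{7}$$

**Part (a).** Write $h_t=\bar D_td_t$, where $\bar D_t$ is the average of $D_sF_t(\cdot,\vartheta_t)$ over the segment from $\hat s_t$ to $s^\theta_t$. Then $\|\bar D_t\|\le L$. By multilinearity, products of consecutive matrices $I+\Delta\bar D_j$ have norm at most $\Gamma$. The vector $z_t=d_t-U_t$ satisfies $z_1=0$ and
$$z_{t+1}=(I+\Delta\bar D_t)z_t+\Delta\bar D_tU_t .$$
Thus $\|z_t\|\le\Gamma L\bar U$ and $\|d_t\|\le A\bar U$.

**Part (b).** Let $D_t=D_sF_t(\hat s_t,\vartheta_t)$. By (4),
$$v_t=(I+\Delta D_t)^\top\hat p_{t+1}-\hat p_t. \tag{8}$$
Together with (7), this gives
$$\langle\hat p_{t+1},d_{t+1}\rangle-\langle\hat p_t,d_t\rangle=\langle\hat p_{t+1},u_t\rangle+\langle v_t,d_t\rangle+\Delta\langle\hat p_{t+1},h_t-D_td_t\rangle .$$
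The second identity in (7) gives
$$\sum_t\langle v_t,d_t\rangle=\sum_t\langle v_t,U_t\rangle+\Delta\sum_t\langle V_{t+1},h_t\rangle .$$
Summing over $t$, we find that $\widehat{\mathcal J}(\theta)-Q(\theta)$ is the sample average of
$$\big[r(s^\theta_{H+1})-r(\hat s_{H+1})-\langle\hat p_{H+1},d_{H+1}\rangle\big]+\Delta\sum_t\langle\hat p_{t+1},h_t-D_td_t\rangle+\Delta\sum_t\langle V_{t+1},h_t\rangle .$$
By Assumption 2 and part (a), the three terms are bounded in absolute value by $\frac L2A^2\bar U^2$, $\frac L2A^2\bar P\bar U^2$ and $LA\bar U\bar V$. The claim follows from $2\bar U\bar V\le\kappa\bar U^2+\kappa^{-1}\bar V^2$ and $\kappa\ge1$. ∎

Taking $y=0$ in part (a), so that $\bar U\le Z$, also gives
$$\max_t\|s_t^\theta-s^0_t\|\le AZ\qquad(\theta\in\mathbb B). \tag{9}$$

### A.3 Proof of Lemma 2

Fix $\gamma>0$, and let $\#(X)$ be the number of singular values of $X$ that exceed $\gamma$. This count does not increase on passing to a submatrix. By Weyl's inequality, $\#(\frac12(X+Y))\le\#(X)+\#(Y)$.

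**Step 1: Triangular truncation.** Let $P$ be a positive semidefinite block matrix, with block diagonal part $D$ and strictly lower block triangular part $T$. We claim that $\#(T)\le5\operatorname{tr}P/\gamma$.

Put $\Omega=T-T^\top$. The matrix $P+\Omega=D+2T$ is block triangular, so
$$\det\big(I+(P+\Omega)/\gamma\big)=\det(I+D/\gamma)\le e^{\operatorname{tr}P/\gamma}.$$
For $a\ge0$, the matrix $X(a)=I+aP+\Omega/\gamma$ has positive definite symmetric part. Hence its determinant is positive, and its inverse also has positive definite symmetric part. It follows that $\frac d{da}\log\det X(a)=\operatorname{tr}(X(a)^{-1}P)\ge0$. Comparing $a=0$ with $a=1/\gamma$, and using $\Omega^\top=-\Omega$, we get
$$2^{\#(\Omega)}\le\det(I+\Omega^\top\Omega/\gamma^2)=\det(I+\Omega/\gamma)^2\le e^{2\operatorname{tr}P/\gamma}.$$
Thus $\#(\Omega)\le3\operatorname{tr}P/\gamma$. The nuclear norm of $P-D$ is at most $2\operatorname{tr}P$, so $\#(P-D)\le2\operatorname{tr}P/\gamma$. The claim follows because $T=\frac12((P-D)+\Omega)$.

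**Step 2: Application to $M$.** Form $X_t$ by stacking the matrices $\sqrt{\Delta/B}\,W_t$ vertically over the scenarios. Form $Y_t$ in the same way from $\sqrt{\Delta/B}\,K_t(\hat s_t)$. The quadratic part of $Q$ is $\sum_{i<t}x_t^\top X_t^\top Y_ix_i$. Hence $M=\frac12(T_0+T_0^\top)$, where the $(t,i)$ block of $T_0$ is $X_t^\top Y_i$ for $i<t$ and zero otherwise. We may assume $T_0\ne0$.

For $\alpha>0$, let $P$ be the Gram matrix whose $(t,i)$ block is $[\alpha X_t,\ \alpha^{-1}Y_t]^\top[\alpha X_i,\ \alpha^{-1}Y_i]$. For the best choice of $\alpha$, (6) gives
$$\operatorname{tr}P=2\Big(\sum_t\|X_t\|_F^2\sum_t\|Y_t\|_F^2\Big)^{1/2}\le2\tau .$$
Since $T_0$ is a submatrix of $T$, we have $\#(M)\le2\#(T_0)\le20\tau/\gamma$. If $\lambda_j>0$, letting $\gamma\uparrow\lambda_j$ gives $j\le20\tau/\lambda_j$. ∎

### A.4 Proof of Lemma 3

Under $\mathsf P_\theta$, write $y_t=\vartheta_t+\sigma\sqrt H\xi_t$ and $y'_t=\vartheta_t+\sigma\sqrt H\xi_t'$, with independent standard Gaussian vectors $\xi_t,\xi'_t$. All moments below are finite, because $H$ is finite and the recursions grow at most linearly in the state and in the gain.

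**Part (a).** We have $u_t=-\sigma\sqrt\Delta\,K_t(\hat s_t)\xi_t$, and $\hat s_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. So $(U_t)$ is a martingale. Doob's inequality and (6) give
$$\mathsf E_\theta\bar U^2\le4m\sigma^2\,\mathsf E_\theta\hat Z^2 .$$
By (5), (9) and Lemma 1(a),
$$\hat Z\le Z+L\max_t\|\hat s_t-s_t^0\|\le Z+LA(Z+\bar U)\le A^2(Z+\bar U).$$
Therefore $\mathsf E_\theta\hat Z^2\le2A^4Z^2+8A^4m\sigma^2\,\mathsf E_\theta\hat Z^2$. The last coefficient is at most $1/2$, and both bounds follow.

**Part (b).** Condition on $y$. We have $v_t=-\sigma\sqrt\Delta\,W_t\xi'_t$, and $W_t$ depends only on $\xi'_{t+1},\dots,\xi'_H$. So $(V_t)$ is a martingale in reversed time. Doob's inequality and (6) give
$$\mathsf E_\theta[\bar V^2\mid y]\le2A^2k\sigma^2\,\mathsf E_\theta[\bar P^2\mid y].$$
By (8), the vector $z_t=\hat p_t+V_t$ satisfies
$$z_t=(I+\Delta D_t)^\top z_{t+1}-\Delta D_t^\top V_{t+1},\qquad\|z_{H+1}\|\le L .$$
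Hence $\|z_t\|\le\Gamma L(1+\bar V)$ and $\bar P\le A(1+\bar V)$. It follows that
$$\mathsf E_\theta[\bar P^2\mid y]\le2A^2+4A^4k\sigma^2\,\mathsf E_\theta[\bar P^2\mid y].$$
The last coefficient is at most $1/4$, and both bounds follow.

**Part (c).** The Gaussian likelihood ratio satisfies
$$\mathsf E_0\big[(d\mathsf P_\theta/d\mathsf P_0)^2\big]=\exp\Big(\frac2{\sigma^2H}\sum_t\|\vartheta_t\|^2\Big)\le e^{2/\sigma^2}.$$
Apply the Cauchy–Schwarz inequality to $\mathsf P_\theta(\mathcal E)=\mathsf E_0[1_{\mathcal E}\,d\mathsf P_\theta/d\mathsf P_0]$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

Let $\theta^\star$ maximize $\widehat{\mathcal J}$ over $\mathbb C$, and let $x^\star=\sqrt\Delta\,\theta^\star$.

**Step 1: First-order version.** The function $(\widehat{\mathbb E}\bar U^2)^{1/2}$ is convex, so $S$ is concave. By Lemma 1(a),
$$0\le\widehat{\mathcal J}(\theta)-S(\theta)\le A^2\big(\widehat{\mathbb E}\bar U(\theta)^2\big)^{1/2}\qquad(\theta\in\mathbb C). \tag{10}$$
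The chosen $\sigma$ satisfies the condition of Lemma 3(a). By Markov's inequality, with $\mathsf P_{\theta^\star}$-probability at least $1/2$,
$$\widehat{\mathbb E}\bar U(\theta^\star)^2\le256A^6m\sigma^2,\qquad\widehat{\mathbb E}\hat Z^2\le64A^6 .$$
On this event, the right side of (10) at $\theta^\star$ is at most $\delta$. By Lemma 3(c), the event has $\mathsf P_0$-probability at least $\frac14\exp(-512A^{10}m/\delta^2)$.

For Corollary 1, use $S(\theta)=\Phi(\hat s,\theta)-LA(\widehat{\mathbb E}\bar U(\theta)^2)^{1/2}$. This function is concave and satisfies (10) with $\Phi(s^\theta,\theta)$ in place of $\widehat{\mathcal J}(\theta)$. The same argument applies.

**Step 2: Second-order version, choice of $y$ and $y'$.** Since $\mathcal R$ is convex and $M-M_+$ is negative semidefinite, $S$ is concave. By Lemma 1(b),
$$0\le\widehat{\mathcal J}(\theta)-S(\theta)\le2\mathcal R(\theta)+(x-\zeta)^\top M_+(x-\zeta)\qquad(\theta\in\mathbb C). \tag{11}$$
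Here $\delta\kappa\le1$, so $m\sigma^2\le k\sigma^2\le1/(4800A^{10})$, and Lemma 3(a)–(b) apply. The quantity $\bar U(\theta^\star)$ depends only on $y$, and $\mathsf E_{\theta^\star}[\bar P\mid y]\le2A$. Using $\kappa m=k/\kappa=\sqrt{mk}$, we obtain
$$\mathsf E_{\theta^\star}\mathcal R(\theta^\star)\le A^3\big[(\kappa+2A)\,64A^6m\sigma^2+8A^4k\sigma^2/\kappa\big]\le200A^{10}\sqrt{mk}\,\sigma^2=\delta/24 .$$
Apply Markov's inequality three times, each with failure probability $1/6$. With $\mathsf P_{\theta^\star}$-probability at least $1/2$,
$$\mathcal R(\theta^\star)\le\delta/4,\qquad\widehat{\mathbb E}\hat Z^2\le96A^6,\qquad\widehat{\mathbb E}\bar P^2\le24A^2. \tag{12}$$
By Lemma 3(c), (12) has $\mathsf P_0$-probability at least $\frac14\exp(-9600A^{10}\sqrt{mk}/\delta)$. It implies $\tau\le34A^5\sqrt{mk}$, and hence $20\tau/q\le\delta/4$.

**Step 3: Choice of $\zeta$.** Fix $y,y'$ satisfying (12). Put $q'=\min\{q,mkH\}$, and use coordinates in an orthonormal eigenbasis of $M$. Consider the ellipsoid
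$$\sum_{j\le q'}\frac qj\,(x_j^\star-\zeta_j)^2\le1 .$$
Its center has norm at most one and its semi-axes are at most one, so it lies in the ball from which $\zeta$ is drawn. Its probability is therefore
$$\prod_{j\le q'}\tfrac12\sqrt{j/q}\ \ge\ 2^{-q}\sqrt{q!/q^q}\ \ge\ (2\sqrt e)^{-q}.$$
For $\zeta$ in this ellipsoid, Lemma 2 gives
$$(x^\star-\zeta)^\top M_+(x^\star-\zeta)\le\sum_{j\le q'}\frac{20\tau}j(x_j^\star-\zeta_j)^2+\frac{20\tau}q\|x^\star\|^2\le\frac\delta2 .$$
So the right side of (11) at $\theta^\star$ is at most $\delta$. The overall probability is at least $\exp(-C\sqrt{mk}/\delta)$. Finally, $k\le m/\delta^2$ holds exactly when $\sqrt{mk}/\delta\le m/\delta^2$, so Algorithm 1 selects the version with exponent $\Lambda(\delta)$.

**Step 4: Lipschitz constant.** In each scenario, $\bar U$ is $\hat Z$-Lipschitz in $x$, and $\bar V$ is $L\bar P$-Lipschitz in $x$. Since $\sum_t\langle v_t,U_t\rangle=\sum_t\langle V_{t+1},u_t\rangle$, the expression averaged in $Q$ has gradient norm at most $\bar P\hat Z+L\bar P\bar U+\hat Z\bar V$.

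A nonnegative quantity in one scenario is at most $B$ times its sample average. On (12), this bounds $\hat Z$, $\bar P$, $\bar U(\theta^\star)$ and $\bar V(\theta^\star)$ by polynomials in $A,B,k$. The same is then true of $\bar U$ and $\bar V$ on $\{\|x\|\le2\}$. Together with $\|M_+\|\le20\tau$, this proves the claim for the second-order version. In the first-order version, the Lipschitz constant is at most $LA(\widehat{\mathbb E}\hat Z^2)^{1/2}\le4A^5$ on the event of Step 1. ∎

### A.6 Proof of Proposition 2

Fix the scenarios. Let $z^2=\widehat{\mathbb E}Z^2$ and $\|g\|_B=(\widehat{\mathbb E}g^2)^{1/2}$. By (9), $\|g_\theta\|_B\le A^2z$, so we may assume $z>0$.

For $0<\eta\le A^2z$, take $\sigma=\eta/(6A^4\sqrt m\,z)$, which satisfies the condition of Lemma 3(a). By that lemma, Lemma 1(a) and Markov's inequality, the event
$$\mathcal E_\theta=\big\{\|J(\theta;\cdot)-r(\hat s_{H+1})\|_B\le\eta/2\big\}$$
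has $\mathsf P_\theta$-probability at least $1/2$. By Lemma 3(c),
$$\mathsf P_0(\mathcal E_\theta)\ge\tfrac14\exp(-72A^8mz^2/\eta^2).$$
If $\|g_\theta-g_{\theta'}\|_B>\eta$, then $\mathcal E_\theta$ and $\mathcal E_{\theta'}$ are disjoint. A maximal separated set is a cover, so the $\eta$-covering number of $\{g_\theta:\theta\in\mathbb B\}$ satisfies
$$\log\mathsf N(\eta)\le74A^8mz^2/\eta^2 .$$

By Dudley's inequality in truncated form (see Srebro et al. 2010), the empirical Rademacher complexity is at most
$$4\alpha+\frac{12}{\sqrt B}\int_\alpha^{A^2z}\sqrt{\log\mathsf N(\eta)}\,d\eta\qquad\text{for every }\alpha\in(0,A^2z].$$
With $\alpha=A^2z/\sqrt B$, this is at most $Cz\sqrt{m/B}\log(eB)$. By symmetrization, each one-sided expected supremum is at most twice the expected Rademacher complexity. Both suprema are nonnegative because $g_0=0$, so their sum bounds the absolute supremum. Since $\mathbb Ez\le L$, the result follows. ∎

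### A.7 Proof of Theorem 2

By Markov's inequality, $\widehat{\mathbb E}Z^2\le4A^2$ except with probability $1/16$. By Proposition 2 and the choice of $B$, we have $\sup_\theta|\widehat{\mathbb E}g_\theta-\mathbb Eg_\theta|\le\epsilon/4$ except with probability $1/16$. Fix scenarios with both properties.

Since $1\le\Lambda(\epsilon/4)\le16\Lambda(\epsilon)$, the event in Theorem 1 occurs in at least one trial, except with probability $1/8$. In every trial, run the projected subgradient method on $S$, in the coordinates $x$, for a fixed number of iterations polynomial in $A,B,k,1/\epsilon$. In a successful trial, the Lipschitz bound ensures that this maximizes $S$ to within $\delta=\epsilon/4$. Because $S\le\widehat{\mathcal J}$, the best output satisfies
$$\widehat{\mathcal J}(\hat\theta)\ge\max_{\mathbb C}\widehat{\mathcal J}-\epsilon/2 .$$
Passing from $\widehat{\mathcal J}$ to $\mathcal J$ loses at most another $\epsilon/2$, since the term $J(0;\omega)$ cancels when two policies are compared.

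Each trial takes time polynomial in $n,k,H,B,A$ and $1/\epsilon$. The dependence on the last three quantities is absorbed into $e^{C\Lambda(\epsilon)}$. The proof without Assumption 2 is identical. ∎

### A.8 Proof of Theorem 3

**Part (a).** Let $\mathcal L$ be the Laplacian of the graph. It is positive semidefinite with $\|\mathcal L\|\le2\nu$. For a sign vector $\alpha$, the value $\alpha^\top\mathcal L\alpha$ is four times the size of the corresponding cut. Put
$$m'=\min\{m,N\},\quad k'=\min\{k,N\},\quad h_1=\lceil N/m'\rceil,\quad h_2=\lceil N/k'\rceil,\quad H=2h_1h_2 .$$
The state is $(b,z,\rho)\in\mathbb R\times\mathbb R^N\times\mathbb R$, with initial value $(1,0,0)$. We take $f_t=0$, $e_t=0$ and reward $\rho$. Unused measurements and actuators are zero, and the box $\mathbb C$ fixes unused gain entries at zero.

*First half.* Split the vertices into $h_1$ groups of size at most $m'$, and give each group $h_2$ stages. In a stage of group $I$, the only measurement is $b=1$. There is one actuator $a^i$ for each $i\in I$, with gain in $[-1/\sqrt{m'},1/\sqrt{m'}]$. The vector $z$ increases by $\frac\Delta{2\nu}\sum_{i\in I}a^i\mathcal L_i$, where $\mathcal L_i$ is the $i$th column of $\mathcal L$. At the end of this half,
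$$z=\frac{\mathcal L\alpha}{4\nu h_1\sqrt{m'}},$$
where $\alpha_i\in[-1,1]$ is $\sqrt{m'}$ times the average gain for vertex $i$.

*Second half.* Split the vertices into $h_2$ groups of size at most $k'$, and give each group $h_1$ stages. In a stage of group $I$, the measurements are $(z_i)_{i\in I}$. There is one actuator $a$, with gains in $[-1/\sqrt{k'},1/\sqrt{k'}]$, and $\rho$ increases by $\Delta a$. Let $\beta_i\in[-1,1]$ be $\sqrt{k'}$ times the average gain on $z_i$.

We have $\mathbb C\subseteq\mathbb B$ and $\|G_t\|\le1$, and each $\phi_t$ selects distinct coordinates. So Assumptions 1–2 hold with $L=1$ and $\Gamma=e$. Every pair $\alpha,\beta\in[-1,1]^N$ is attainable, and
$$\mathcal J=\mu\,\beta^\top\mathcal L\alpha,\qquad\mu=\frac1{8\nu h_1h_2\sqrt{m'k'}}\ge\frac{\sqrt{m'k'}}{32\nu N^2}.$$
By positive semidefiniteness, $\beta^\top\mathcal L\alpha\le\max\{\alpha^\top\mathcal L\alpha,\beta^\top\mathcal L\beta\}$. By convexity, the better of $\alpha$ and $\beta$ can be rounded to a sign vector, one coordinate at a time, without decreasing this quadratic form. Hence the optimal value is $4\mu$ times the maximum cut. An $\epsilon$-optimal policy gives a cut whose deficit is at most
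$$\frac\epsilon{4\mu}\le\frac{8\nu\epsilon N^2}{\sqrt{m'k'}} .$$
This is at most $\gamma_0N$ provided that $\sqrt{m'k'}/N\ge\epsilon/\sqrt c$. There are three cases.

- If $N\ge k$, the left side is $\sqrt{mk}/N\ge\epsilon/c$, because $N\le c\sqrt{mk}/\epsilon$.
- If $m\le N<k$, it is $\sqrt{m/N}\ge\epsilon/\sqrt c$, because $N\le cm/\epsilon^2$.
- If $N<m$, it is $1\ge\epsilon/c$.

Since $c<1$, the condition holds in each case.

**Part (b).** Here $N\le c/\epsilon$. We may assume $N^2\ge4\nu/\gamma_0$, since smaller graphs can be solved directly. Let $H=N$, identify vertices with stages, and greedily partition the edges into $2\nu$ matchings, some possibly empty.

To draw a scenario, choose one matching $\mathcal M$ uniformly and an independent uniform sign $s_1$. For each edge $\{i,j\}\in\mathcal M$ with $i<j$, let $G_i$ be an independent uniform sign and set $G_j=-s_1G_i$. Set $G_t=0$ at unmatched vertices. Take
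$$s_{t+1}=(1+\Delta G_t\vartheta_t)s_t,\qquad r(s)=s,\qquad\mathbb C=[-1,1]^N .$$
The assumptions again hold with $L=1$ and $\Gamma=e$. Averaging over the edge signs gives
$$\mathcal J(\theta)=\mathbb E\Big[s_1\prod_{\{i,j\}\in\mathcal M}\big(1-s_1\Delta^2\vartheta_i\vartheta_j\big)\Big].$$
When the product is expanded, only terms with an odd number of edges survive the average over $s_1$. Those with at least three edges contribute at most $\sinh\frac1{2N}-\frac1{2N}\le N^{-3}$ in absolute value. Therefore
$$\Big|\mathcal J(\theta)-\frac{\psi(\theta)}{2\nu N^2}\Big|\le N^{-3},\qquad\psi(\theta)=-\sum_{\text{edges }\{i,j\}}\vartheta_i\vartheta_j .$$
The function $\psi$ is affine in each coordinate, so $\theta$ can be rounded to a sign vector without decreasing it. At a sign vector, $\psi$ equals twice the cut size minus the number of edges. An $\epsilon$-optimal policy thus gives a cut with deficit at most
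$$\nu\epsilon N^2+2\nu/N\le\nu cN+\gamma_0N/2\le\gamma_0N .$$

**Final claim.** Given a graph, choose $(m,k,\epsilon)$ with $N\le c\Lambda(\epsilon)=O(N)$ and $k\le\mathrm{poly}(N)$. Both constructions have $n\le N+2$ and $H\le2N^2$. An algorithm with running time $2^{o(\Lambda(\epsilon))}\mathrm{poly}(n,k,H)$ would then solve Gap-Cut in time $2^{o(N)}$, contradicting Gap-ETH. ∎
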